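\documentclass[11pt,reqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Entropy Regularization and the Complexity of Policy Iteration\\ for Singular Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

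\begin{abstract}
We randomize a singular control directly, by tilting the jumps of a compound Poisson process at a relative entropy cost. We determine the accuracy of this regularization and, up to a logarithm, the number of policy iterations it requires. The state and the control may have any dimension, and neither convexity nor ellipticity is assumed. The optimal randomized law is a Gibbs intensity built from the zero-order q-function. At temperature $\lambda$ its value exceeds the optimal value by $O((\lambda\log(1/\lambda))^{2/3})$. This rate is sharp, and no reference process independent of the noise can improve the exponent $2/3$. An annealed policy iteration, which tolerates evaluation errors, finds an $\eps$-optimal policy for the original problem with $O(\eps^{-1/2}\log(1/\eps))$ policy evaluations. In the worst case, every non-increasing temperature schedule needs at least a constant times $\eps^{-1/2}$. By contrast, the unregularized region iteration can stop at a suboptimal law already in dimension one.
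\end{abstract}

\section{Introduction}

In a singular control problem the agent moves a diffusion by a monotone process and pays in proportion to the displacement. Such problems first arose in spacecraft steering, see \cite{BC} and \cite{BSW}, and are now standard models for dividends and irreversible reinsurance, see \cite{AT} and \cite{YPW}. An optimal policy typically waits in one region and acts at an infinite rate outside it. This region is rarely explicit, and without convexity even its shape is unknown.

\vskip 5pt
For regular controls, continuous-time reinforcement learning (RL) is built on the entropy-regularized formulation of \cite{WZZ} and the martingale methods of \cite{JZ1,JZ2}. Two kinds of results justify it. The regularization error at temperature $\lambda$ is $O(\lambda\log(1/\lambda))$, see \cite{TZZ}, and policy iteration converges, see \cite{HWZ}, \cite{MWZ} and \cite{TWZ}. For isolated interventions one can control an intensity instead. This was done by \cite{Dong1} for optimal stopping, by \cite{HLYZ} and \cite{Dong2} for optimal switching, and by \cite{CDY} for impulse control of a nondegenerate scalar diffusion with a positive fixed cost. \cite{WZ} study policy iteration for optimal stopping under an increasing cap on the intensity.

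\vskip 5pt
Much less is known for singular control. \cite{LLY1} represent a policy by its waiting region, introduce zero-order and first-order q-functions, and prove that an associated region iteration improves the policy. They show its convergence in one explicit example. They leave open the convergence in general, the multi-dimensional case, and the design of an entropy regularization that randomizes the singular control itself and has a tractable iteration rule. In a sequel, \cite{LLY2} randomize the time at which a singular control law is switched on in a reinsurance model. The resulting problem is time-inconsistent, and policy improvement is lost. Other boundary updates have been analyzed by \cite{KM}, with a convergence proof in dimension one, and by \cite{DFX} for the singular problem that arises from regularized stopping.

\vskip 5pt
This paper answers the three questions of \cite{LLY1} for bounded running costs and time-dependent proportional control costs. We let the agent tilt the jump measure of a compound Poisson process and charge $\lambda$ times the relative entropy. The improvement step is then an explicit Gibbs formula, and every iterate is admissible (Theorem \ref{gibbs}). The tilting itself is not new. It goes back to \cite{KMPZ}, and the equation of \cite{CDY} with equal temperatures has the same exponential form as ours. The difficulty is that singular control has no fixed cost, so the number of jumps diverges as $\lambda\downarrow0$. Our main results quantify the effect of this divergence.

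First, we show that the regularized value $V_\lambda$ and the optimal value $V$ satisfy
\[
0\le V_\lambda-V\le C\big(\lambda\log(1/\lambda)\big)^{2/3}
\]
(Theorem \ref{bias}). The rate is attained in a capped version of the example of \cite{LLY1}. The exponent is not due to our choice of reference: in that example every $\eps$-optimal control carries information of order at least $\eps^{-1/2}$ about the noise, so every reference independent of the noise has an error of order at least $\lambda^{2/3}$ (Theorem \ref{sharp}).

Second, we prove that an annealed policy iteration finds an $\eps$-optimal policy for the \emph{unregularized} problem with $O(\eps^{-1/2}\log(1/\eps))$ policy evaluations (Theorem \ref{main}). The evaluations may be inexact, and the constant does not depend on the state dimension. To our knowledge, this is the first convergence rate for policy iteration in singular control that needs neither convexity nor a prescribed shape of the waiting region. The region iteration has no such guarantee (Proposition \ref{stall}).

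Third, we prove that no non-increasing temperature schedule improves the exponent $1/2$ (Theorem \ref{lower}).

\vskip 5pt
Section \ref{S2} formulates the problem and gives two preliminary lemmas. Section \ref{S3} treats policy evaluation, policy improvement and the vanishing temperature limit. Section \ref{S4} presents the algorithm, its complexity, and the examples behind the lower bounds.

\section{Problem Formulation and Randomized Singular Control Law}\label{S2}

\subsection{Problem formulation and standing assumptions}

Let $\mathcal Q:=[0,\infty)\times\R^d$, and let $G$ be a $d\times m$ matrix with columns $g_1,\dots,g_m$ and operator norm $|G|$. An \emph{admissible singular control} at $z=(t,x)\in\mathcal Q$ consists of a filtered probability space under the usual conditions, a multi-dimensional Brownian motion $B$, and an adapted c\`adl\`ag process $\xi$ in $\R^m$ with non-decreasing components and $\xi_{t-}=0$. The state satisfies
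\[
dX_s=\mu(s,X_s)ds+\sigma(s,X_s)dB_s+G\,d\xi_s,\qquad X_{t-}=x,
\]
and we write $Z_s:=(s,X_s)$. The cost and the optimal value are
\begin{equation}\label{problem}
J(z;\xi):=\E\int_{[t,\infty)}e^{-\beta(s-t)}\big[H(Z_s)ds+c(s)\cdot d\xi_s\big],\qquad V(z):=\inf_\xi J(z;\xi).
\end{equation}
The discounted fuel is $[\xi]:=\E\int_{[t,\infty)}e^{-\beta(s-t)}\sum_i d\xi^i_s$. We use the Frobenius norm for $\sigma$, and $\|\cdot\|$ denotes the supremum norm.

\begin{assumption}\label{A1}
We have $\beta>0$, and $\mu,\sigma,H,c$ are Borel. The functions $H$ and $c_i$ are bounded and non-negative. The functions $\mu$ and $\sigma$ are $L$-Lipschitz in $x$, and $\mu(\cdot,0)$, $\sigma(\cdot,0)$ are bounded.
\end{assumption}

Assumption \ref{A1} is in force throughout. The rates require the following in addition.

\begin{assumption}\label{A2}
We have $\beta>4L+6L^2$, and there is a constant $K$ such that:\\
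(a) For $\varphi=\mu,\sigma$, the $x$-gradient exists and $|\varphi(t,x+y)-\varphi(t,x)-\nabla\varphi(t,x)y|\le K|y|^2$.\\
(b) $H\le K$, $H$ is $K$-Lipschitz in $x$, and $H-K|x|^2$ is concave in $x$. Also, $|c|\le K$ and $c$ is $K$-Lipschitz.\\
(c) For every $z$, the infimum in \eqref{problem} can be restricted to controls with $[\xi]\le K$.
\end{assumption}

Condition (c) holds for large $K$ whenever the $c_i$ are bounded away from zero, because $V\le\|H\|/\beta$. The letter $C$ denotes constants that depend only on $m,|G|,\beta,L,K$.

\begin{remark}
Finite-horizon problems are included, with no restriction on their discount rate. Indeed, multiplying the costs by an exponential function of time makes $\beta$ as large as needed. Given a terminal cost $F$, put $\mu=\sigma=0$, $H=\beta F$ and $c=c(T)$ after the horizon $T$. The cost incurred from $T$ on is then the expected cost of the terminal jump $\xi_{T+\vartheta}-\xi_{T-}$, where $\vartheta$ is an independent exponential time of rate $\beta$. The dynamics of \cite{LLY1} correspond to the state $(X,\xi)$ and $G=(-1,1)^\top$.

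That paper also allows unbounded costs and a general state-dependent control cost, which we do not treat. A control cost $c_i(t)+g_i\cdot\nabla\Psi(x)$ with $\Psi\in C_c^\infty$, integrated along jumps, reduces to \eqref{problem} by It\^o's formula for $e^{-\beta s}\Psi(X_s)$.
\end{remark}

Let $E:=\{re_i: r>0,\ 1\le i\le m\}\subset\R^m$. Let $\nu$ be the measure on $E$ that equals $e^{-r}dr$ on each half-axis, so that $\nu(E)=m$. We write
\[
\av f:=\int_E f(a)\,\nu(da),\qquad \kl(p|q):=p\log(p/q)-p+q\ge0,\qquad \ell(p):=\kl(p|1).
\]

\begin{definition}[randomized singular control law]
An admissible control is \emph{randomized} if it is the sum of its jumps, these lie in $E$, and its jump measure has compensator $p_s(a)\nu(da)ds$ for a bounded predictable $p\ge0$. A \emph{randomized singular control law}, or simply a \emph{law}, is a bounded Borel function $\pi:\mathcal Q\times E\to[0,\infty)$. It generates the randomized control with $p_s=\pi(Z_{s-},\cdot)$.
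\end{definition}

The generated control is constructed by thinning a Poisson random measure independent of $B$ and solving the uncontrolled equation between its atoms. Thus every law is admissible, and no Skorokhod problem has to be solved.

For a randomized control, define the discounted entropy and the discounted number of jumps by
\[
\Ent(z;\xi):=\E\int_t^\infty e^{-\beta(s-t)}\av{\ell(p_s)}ds,\qquad
\cN(z;\xi):=\E\int_t^\infty e^{-\beta(s-t)}\av{p_s}ds .
\]
For a control generated by a law, $\Ent$ is the relative entropy of the distribution of $(B,\xi)$ up to an independent exponential time of rate $\beta$. The reference is the distribution under $p\equiv1$, for which $\xi$ is a compound Poisson process independent of $B$. For $\theta>0$ we have
\begin{equation}\label{young}
\theta p\le \ell(p)+e^\theta,\qquad\text{and hence}\qquad \theta\cN\le\Ent+me^\theta/\beta .
\end{equation}
The regularized problem at temperature $\lambda>0$ is
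\[
J_\lambda(z;\xi):=J(z;\xi)+\lambda\Ent(z;\xi),\qquad V_\lambda(z):=\inf_{\xi\text{ randomized}}J_\lambda(z;\xi)\ \ge V(z).
\]
For the control generated by $\pi$ we write $J^\pi$, $J^\pi_\lambda$, $\Ent^\pi$ and $\cN^\pi$.

\subsection{Preliminary results}

Value functions of laws need not be continuous, so we use resolvents in place of derivatives. For $\gamma>0$ and bounded Borel $f$, put
\[
R_\gamma f(z):=\E\int_t^\infty e^{-\gamma(s-t)}f(\bar Z_s)ds,\qquad R:=R_\beta,
\]
where $\bar Z$ is the uncontrolled process started at $z$. Also put $\Delta u(z,a):=u(t,x+Ga)-u(t,x)$. The next lemma replaces It\^o's formula. A similar device is used in Lemma 3.1 of \cite{WZ}.

\begin{lemma}\label{dynkin}
Let $u=Rf$ with $f$ bounded and Borel. Let $h\in C^2(\R)$ be convex, and put $\phi:=h'(u)f+\beta[h(u)-uh'(u)]$. For every randomized control at $z$,
\[
h(u(z))\le\E\int_t^\infty e^{-\beta(s-t)}\big[\phi(Z_s)-\av{p_s\,\Delta(h\circ u)(Z_s,\cdot)}\big]ds,
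\]
with equality if $h$ is affine.
\end{lemma}

\begin{proof}
Let $\tau_0=t$, and let $\tau_k\uparrow\infty$ be the successive jump times. Terms evaluated at an infinite time are zero. Fix $k$, and let $\bar Z$ be the uncontrolled process started from $Z_{\tau_k}$ and driven by $B$. For $s\ge\tau_k$ let $Y_s$ be the c\`adl\`ag version of $\E[\int_s^\infty e^{-\beta(r-s)}f(\bar Z_r)dr\,|\,\mathcal F_s]$. This is a bounded semimartingale with drift $\beta Y-f(\bar Z)$. By the strong Markov property, $Y_\tau=u(\bar Z_\tau)$ a.s.\ on $\{\tau<\infty\}$ for every stopping time $\tau\ge\tau_k$.

It\^o's formula and the convexity of $h$ show that $e^{-\beta s}h(Y_s)+\int_{\tau_k}^se^{-\beta r}\phi(\bar Z_r)dr$ is a bounded submartingale, and a martingale if $h$ is affine. As $\bar Z=Z$ on $[\tau_k,\tau_{k+1})$, optional sampling gives
\[
\E\big[e^{-\beta\tau_k}h(u(Z_{\tau_k}))\big]\le\E\Big[\int_{\tau_k}^{\tau_{k+1}}e^{-\beta s}\phi(Z_s)ds+e^{-\beta\tau_{k+1}}h(u(Z_{\tau_{k+1}-}))\Big].
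\]
Sum over $k$, and replace the sum of the jumps of $h(u(Z))$ at the times $\tau_k$ by its compensator.
\end{proof}

For a process $Y$ on $[0,\infty)$, write $\|Y\|_q^q:=\E\int_0^\infty e^{-\beta s}|Y_s|^qds$.

\begin{lemma}\label{stab}
Let Assumption \ref{A2} hold and let $q\in\{2,4\}$.\\
(1) If $dY=b\,ds+\varsigma\,dB$, $Y_0=0$, and $|b|,|\varsigma|\le L|Y|+\eta$ for a process $\eta\ge0$, then $\|Y\|_q\le C\|\eta\|_q$.\\
(2) Two bounded controls $\xi,\xi'$ at $z=(0,x)$ with the same Brownian motion satisfy
\[
\|X^{\xi'}-X^\xi\|_q\le C\|\xi'-\xi\|_q,\qquad |J(z;\xi')-J(z;\xi)|\le C\|\xi'-\xi\|_2 .
\]
\end{lemma}

\begin{proof}
The drift of $|Y|^q$ is at most $q|Y|^{q-1}|b|+\frac12q(q-1)|Y|^{q-2}|\varsigma|^2$. By Young's inequality and $\beta>4L+6L^2$, this is at most $\beta'|Y|^q+C\eta^q$ for some $\beta'<\beta$. Applying It\^o's formula to $e^{-\beta s}|Y_s|^q$ and localizing gives $(\beta-\beta')\|Y\|^q_q\le C\|\eta\|_q^q$.

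For the first bound in (2), apply (1) to $Y=X^{\xi'}-X^\xi-G(\xi'-\xi)$. The second follows from the first, the Lipschitz property of $H$, and the identity $\int e^{-\beta s}c\cdot d\xi=\int e^{-\beta s}(\beta c-\dot c)\cdot\xi_s\,ds$.
\end{proof}

\section{Entropy-Regularized Approach for Singular Control Problems}\label{S3}

\subsection{Policy evaluation and the policy improvement result}

For a bounded Borel function $u$, define the \emph{Gibbs law} $\Gamma_\lambda u$ by
\[
Q^u(z,a):=c(t)\cdot a+\Delta u(z,a),\qquad \Gamma_\lambda u:=\exp(-Q^u/\lambda).
\]
A direct computation gives, for all $p\ge0$,
\begin{equation}\label{fenchel}
pQ^u+\lambda\ell(p)=\lambda(1-\Gamma_\lambda u)+\lambda\kl(p\,|\,\Gamma_\lambda u).
\end{equation}

\begin{lemma}\label{PE}
For every law $\pi$, the function $u=J^\pi_\lambda$ is bounded and Borel, and
\begin{equation}\label{PEeq}
u=R\big(H+\av{\pi Q^u+\lambda\ell(\pi)}\big).
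\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma:=\|\av\pi\|$. The operator $u\mapsto\gamma u+\av{\pi\Delta u}$ is positive and has norm $\gamma$. Hence
\[
u\mapsto R_{\beta+\gamma}\big(H+\av{\pi Q^u+\lambda\ell(\pi)}+\gamma u\big)
\]
is a contraction on the bounded Borel functions. Its fixed point solves \eqref{PEeq} by the resolvent identity. It equals $J^\pi_\lambda$ by Lemma \ref{dynkin} with $h$ the identity.
\end{proof}

\begin{theorem}[Policy improvement and Gibbs characterization]\label{gibbs}
Let $\lambda>0$.\\
(1) If $\pi$ is a law and $\pi^+=\Gamma_\lambda J^\pi_\lambda$, then $J_\lambda^{\pi^+}\le J^\pi_\lambda$.\\
(2) $V_\lambda$ is the unique bounded Borel solution of
\begin{equation}\label{HJB}
u=R\big(H+\lambda\av{1-\Gamma_\lambda u}\big),
\end{equation}
and the law $\Gamma_\lambda V_\lambda$ is optimal at every initial point.
\end{theorem}

\begin{proof}
Suppose that
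\begin{equation}\label{resid}
u=R\big(H+\lambda\av{1-\Gamma_\lambda u}+\lambda\rho\big)
\end{equation}
for a bounded Borel function $\rho$. Lemma \ref{dynkin} and \eqref{fenchel} give, for every randomized control,
\begin{equation}\label{diff}
J_\lambda(z;\xi)-u(z)=\lambda\,\E\int_t^\infty e^{-\beta(s-t)}\big[\av{\kl(p_s\,|\,\Gamma_\lambda u(Z_s,\cdot))}-\rho(Z_s)\big]ds .
\end{equation}
By \eqref{PEeq} and \eqref{fenchel}, the function $u=J_\lambda^\pi$ satisfies \eqref{resid} with $\rho=\av{\kl(\pi|\pi^+)}\ge0$. Taking the control generated by $\pi^+$ in \eqref{diff} proves (1).

Next, start from any law $\pi_0$, and let $u_n:=J_\lambda^{\pi_n}$ and $\pi_{n+1}:=\Gamma_\lambda u_n$. By (1), $u_n$ decreases to a bounded Borel function $u\ge0$. The laws $\pi_{n+1}$ are bounded by $e^{\|u_0\|/\lambda}$ and converge pointwise to $\Gamma_\lambda u$. Dominated convergence in \eqref{PEeq}, together with \eqref{fenchel}, shows that $u$ solves \eqref{HJB}.

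Finally, any solution $u$ of \eqref{HJB} satisfies \eqref{diff} with $\rho=0$. Hence $u=V_\lambda$, and $\Gamma_\lambda u$ is optimal.
\end{proof}

\begin{remark}
For smooth $u$, the q-functions of \cite{LLY1} become $q_0^i=c_i+g_i\cdot\nabla u$ and $q_1=H-\beta u+u_t+\mu\cdot\nabla u+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2u)$. In these terms
\[
\Gamma_\lambda u(z,re_i)=\exp\Big(-\frac1\lambda\int_0^rq_0^i(t,x+sg_i)\,ds\Big),
\]
and \eqref{HJB} reads $q_1+\lambda\av{1-\Gamma_\lambda u}=0$. This equation replaces $\min\{q_1,q_0^1,\dots,q_0^m\}=0$. The update uses only $G$, $c$ and values of $u$. It needs no derivative of $u$ and no knowledge of $\mu,\sigma,H$.
\end{remark}

\subsection{Improvement from an inexact value function}

The intensities become very large as $\lambda\downarrow0$, so we need a lower bound on the improvement that does not involve them. Policy iteration is a Newton method, see \cite{PB}. We analyze its step by an exponential change of variable, as is customary for quadratic backward equations, see \cite{Kob}. Put
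\[
\psi(r):=\tfrac12(1-e^{-2r}),\qquad \kappa_\lambda:=\|V_\lambda-V\|/\lambda+3m/\beta .
\]

\begin{proposition}\label{step}
Let $\pi$ be a law and $u=J_\lambda^\pi$. Let $v$ be Borel with $\|v-u\|\le\zeta\lambda/2$, where $0\le\zeta\le1/2$. Put $\hat\pi:=\Gamma_\lambda v$, $\hat u:=J_\lambda^{\hat\pi}$, $r:=\|u-V_\lambda\|/\lambda$ and $\hat r:=\|\hat u-V_\lambda\|/\lambda$. Then
\[
\min\Big\{r-\hat r,\ \frac1\lambda\sup_{\mathcal Q}(u-\hat u)\Big\}\ \ge\ \psi(r)-2\zeta^2(\hat r+\kappa_\lambda).
\]
\end{proposition}

\begin{proof}
Let $\cG f(z):=\E\int_t^\infty e^{-\beta(s-t)}f(Z_s)ds$ under the law $\hat\pi$, and let $\cN:=\cN^{\hat\pi}=\cG\av{\hat\pi}$. We have $\Gamma_\lambda u=\hat\pi e^\gamma$ with $|\gamma|\le\zeta$, so that
\[
\kl(\hat\pi\,|\,\Gamma_\lambda u)=\hat\pi(e^\gamma-1-\gamma)\le\zeta^2\hat\pi .
\]
Recall that $u$ satisfies \eqref{resid} with some $\rho\ge0$. Therefore \eqref{diff} gives
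\begin{equation}\label{s1}
\cG\rho\le(u-\hat u)/\lambda+\zeta^2\cN .
\end{equation}

Let $w:=(u-V_\lambda)/\lambda\in[0,r]$ and $y:=e^{\Delta w}$. Then $\Gamma_\lambda V_\lambda=y\,\Gamma_\lambda u$. Subtracting \eqref{HJB} for $V_\lambda$ from \eqref{resid} yields
\[
w=R\big(\rho+\av{\hat\pi e^\gamma(y-1)}\big).
\]
Apply Lemma \ref{dynkin} to $w$ with $h(w)=\frac12(e^{2w}-1)$. Since $h(w)\le wh'(w)$ and $\Delta(h\circ w)=\frac12e^{2w}(y^2-1)$, we get
\[
h(w)\le\cG\Big(e^{2w}\Big[\rho+\big\langle\hat\pi\big(e^\gamma(y-1)-\tfrac12(y^2-1)\big)\big\rangle\Big]\Big).
\]
Moreover,
\[
e^\gamma(y-1)-\tfrac12(y^2-1)=\tfrac12(e^\gamma-1)^2-\tfrac12(y-e^\gamma)^2\le\zeta^2 .
\]
Thus $h(w)\le e^{2r}(\cG\rho+\zeta^2\cN)$.

We also have $\lambda\Ent^{\hat\pi}\le\hat u-V$, so \eqref{young} with $\theta=1$ gives $\cN\le\hat r+\kappa_\lambda$. Together with \eqref{s1}, these bounds give the pointwise inequality
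\[
(u-\hat u)/\lambda\ \ge\ e^{-2r}h(w)-2\zeta^2(\hat r+\kappa_\lambda).
\]
Both $e^{-2r}h(w)$ and $w-e^{-2r}h(w)$ are non-decreasing in $w\in[0,r]$, and $e^{-2r}h(r)=\psi(r)$. Taking suprema proves the two bounds.
\end{proof}

With exact evaluation this gives $\hat r\le r-\psi(r)\le r^2$. So at a fixed temperature the iteration converges uniformly from every initial law, and eventually quadratically.

\subsection{The vanishing temperature limit}

The entropy acts like a fixed cost of order $\lambda\log(1/\lambda)$ per jump. Small fixed costs have been studied in portfolio and tracking problems, see \cite{AMS} and \cite{CRT}. Here we have no regularity of $V$ or of a free boundary to expand around. We use instead a randomized rounding of the control, in the spirit of \cite{RT}. The rounding is unbiased, and this cancels the first-order error.

\begin{theorem}\label{bias}
Under Assumptions \ref{A1} and \ref{A2},
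\[
0\le V_\lambda-V\le C\big(\lambda\log(1/\lambda)\big)^{2/3}\quad\text{on }\mathcal Q,\qquad 0<\lambda\le1/2 .
\]
\end{theorem}

\begin{proof}
After a time shift we may take $z=(0,x)$, which we drop from the notation. Fix a control $\xi$ with $[\xi]\le K$, and fix $\delta\in(0,1)$.

\vskip 3pt\noindent
\textit{Step 1: Truncation.} Let $\tau$ be the first time that a component of $\xi$ exceeds $\delta^{-2}$. Then $\E e^{-\beta\tau}\le\delta^2[\xi]$. Replacing each $\xi^i$ by $\xi^i\wedge\delta^{-2}$ does not increase the fuel or the control cost, and it does not change the state before $\tau$. Hence it increases $J$ by at most $K^2\delta^2/\beta$. We may thus assume that $\xi^i\le\delta^{-2}$.

\vskip 3pt\noindent
\textit{Step 2: Rounding.} For $\alpha\in[0,1)$ define an admissible control by $\xi^{\alpha,i}_s:=\delta\lfloor\xi_s^i/\delta+\alpha\rfloor$. Then
\[
|\xi^{\alpha,i}_s-\xi_s^i|\le\delta,\qquad\int_0^1\xi_s^\alpha\,d\alpha=\xi_s .
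\]
In particular, the fuel and the control cost of $\xi^\alpha$ average to those of $\xi$. Let $X:=X^\xi$. Taking versions jointly measurable in $\alpha$, put
\[
D^\alpha:=X^{\xi^\alpha}-X,\qquad\bar D:=\int_0^1D^\alpha d\alpha,\qquad S:=\int_0^1|D^\alpha|^2d\alpha .
\]
Lemma \ref{stab}(2) gives $\|D^\alpha\|_4\le C\delta$, and so $\|S\|_2\le C\delta^2$.

Integrate the equation for $D^\alpha$ over $\alpha$, using the stochastic Fubini theorem. The control terms cancel, so $\bar D$ is an It\^o process started at $0$. Its coefficients are $\int_0^1[\varphi(s,X_s+D_s^\alpha)-\varphi(s,X_s)]d\alpha$ for $\varphi=\mu,\sigma$. By Assumption \ref{A2}(a) they are bounded by $L|\bar D|+KS$. Hence $\|\bar D\|_2\le C\delta^2$ by Lemma \ref{stab}(1). By Jensen's inequality and Assumption \ref{A2}(b),
\[
\int_0^1H(s,X_s+D_s^\alpha)\,d\alpha\le H(s,X_s+\bar D_s)+KS_s\le H(s,X_s)+K|\bar D_s|+KS_s .
\]
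We conclude that
\begin{equation}\label{round}
\int_0^1J(\xi^\alpha)\,d\alpha\le J(\xi)+C\delta^2,\qquad\int_0^1[\xi^\alpha]\,d\alpha\le K .
\end{equation}

\noindent
\textit{Step 3: Randomization.} Fix $\alpha$, and let $h:=\delta^{11}$ and $I:=(\delta-h,\delta]$. Enlarge the space by an independent Poisson random measure. By thinning, construct the randomized control $\tilde\xi$ with
\[
p_s(re_i)=\frac{1_I(r)}{h\int_Ie^{-r'}dr'}\,1_{\{\delta n^i_{s-}<\xi^{\alpha,i}_{s-}\}}\ \le\ eh^{-2},
\]
where $n_s^i$ is the number of jumps of $\tilde\xi^i$ up to time $s$. Say that component $i$ \emph{lags} when $\delta n_s^i<\xi_s^{\alpha,i}$. It jumps at rate $1/h$ while it lags, and not otherwise. Therefore $n^i_s\le\xi^{\alpha,i}_s/\delta\le n_*:=2\delta^{-3}$. The expected total time of lagging is $h\,\E n^i_\infty\le hn_*$.

The difference $|\xi_s^{\alpha,i}-\tilde\xi^i_s|$ is at most $n_*\delta$ while component $i$ lags, and at most $n_*h$ otherwise. Thus
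\[
\|\xi^\alpha-\tilde\xi\|_2^2\le C(n_*^3\delta^2h+n_*^2h^2)\le C\delta^4,
\]
and $J(\tilde\xi)\le J(\xi^\alpha)+C\delta^2$ by Lemma \ref{stab}(2). Furthermore, $\cN(\tilde\xi)\le[\xi^\alpha]/\delta$ and $\ell(p)\le1+p\log p$, so
\[
\Ent(\tilde\xi)\le m/\beta+\log(eh^{-2})\,[\xi^\alpha]/\delta .
\]

Now bound $V_\lambda$ by $J_\lambda(\tilde\xi)$, average over $\alpha$ using \eqref{round}, and minimize over $\xi$. This gives
\[
V_\lambda\le V+C\delta^2+C\lambda\delta^{-1}\big(1+\log(1/\delta)\big).
\]
The choice $\delta^3=\lambda\log(1/\lambda)$ completes the proof.
\end{proof}

\section{Annealed Policy Iteration and Examples}\label{S4}

\subsection{General case: the algorithm and its complexity}

Algorithm \ref{alg} halves the temperature whenever the observed improvement is small. It has no tuning parameter, and it accesses $\mu,\sigma,H$ only through policy evaluation. For entropy annealing in mirror descent, see \cite{SSZ} and \cite{Dong2}.

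\begin{algorithm}[h]
\caption{Annealed policy iteration for singular control}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{INPUT:}}
\begin{algorithmic}
\REQUIRE $G$, $c$, and a routine $\mathrm{Eval}(\pi,\lambda)$ that returns a bounded Borel estimate of $J^\pi_\lambda$.
\STATE Set $\pi^{(0)}\equiv1$.
\FOR{stage $k=1,2,\dots$}
\STATE Set $\lambda=\lambda_k:=2^{-k}$, $\pi_0:=\pi^{(k-1)}$ and $v_0:=\mathrm{Eval}(\pi_0,\lambda)$.
\FOR{$j=0,1,\dots$}
\STATE Set $\pi_{j+1}:=\Gamma_\lambda v_j$ and $v_{j+1}:=\mathrm{Eval}(\pi_{j+1},\lambda)$.
\STATE If $\sup_{\mathcal Q}(v_j-v_{j+1})\le\lambda/4$, output $\pi^{(k)}:=\pi_j$ and end the stage.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of annealed policy iteration]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There are $\eta,C>0$, depending only on $m,|G|,\beta,L,K$, with the following property. Suppose that $\|\mathrm{Eval}(\pi,\lambda)-J_\lambda^\pi\|\le\eta\lambda^{6/5}$ at every call. Then, for every $\eps\in(0,1/2]$, Algorithm \ref{alg} outputs a law $\pi$ with
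\[
V\le J^\pi\le V+\eps\quad\text{on }\mathcal Q
\]
after at most $C\eps^{-1/2}\log(1/\eps)$ policy evaluations. All later outputs satisfy the same bound.
\end{theorem}

\begin{proof}
We show by induction that stage $k$ ends and that
\begin{equation}\label{ind}
J^{\pi^{(k)}}_{\lambda_k}\le V_{\lambda_k}+\lambda_k .
\end{equation}
Within stage $k$ write $\lambda=\lambda_k$, $u_j:=J_\lambda^{\pi_j}$ and $r_j:=\|u_j-V_\lambda\|/\lambda$. For $k=1$ we have $r_0\le C$. For $k\ge2$, the induction hypothesis and the monotonicity of $J^\pi_\lambda$ in $\lambda$ give
\[
\lambda r_0\le\|V_{\lambda_{k-1}}-V\|+\lambda_{k-1}.
\]
By Theorem \ref{bias} there is therefore a constant $C_1\ge1$, independent of $k$, such that
\[
r_0,\ \kappa_\lambda\ \le\ \Lambda_k:=C_12^{k/3}k^{2/3}.
\]
Put $\zeta:=2\eta\lambda^{1/5}$. As $2/5>1/3$, we can fix $\eta$ so that $\zeta^2\Lambda_k\le10^{-3}$ for all $k$. In particular $\zeta<0.032$.

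Suppose that $r_j\le\Lambda_k$. Proposition \ref{step} gives $r_{j+1}\le\Lambda_k+2\zeta^2(r_{j+1}+\Lambda_k)$, and hence $r_{j+1}\le2\Lambda_k$. The error term in that proposition is then at most $0.006$, so
\begin{equation}\label{rec}
r_{j+1}\le r_j-\psi(r_j)+0.006,\qquad\psi(r_j)\le\lambda^{-1}\sup(u_j-u_{j+1})+0.006 .
\end{equation}
Both $\psi(r)$ and $r-\psi(r)$ are increasing, and $\psi(0.2)>0.16$. Thus $r_{j+1}\le\max\{r_j-0.15,\,0.05\}$. It follows that $r_j\le\Lambda_k$ throughout the stage. Moreover, unless the stage has ended earlier, $r_j\le0.2$ for some $j\le7\Lambda_k$. For this $j$ we have $v_j-v_{j+1}\le(r_j+\zeta)\lambda<\lambda/4$. So the stage ends after at most $7\Lambda_k+2$ evaluations.

At the index $j$ where it ends, \eqref{rec} gives $\psi(r_j)\le0.25+\zeta+0.006<\psi(1)$. Hence $r_j<1$, which is \eqref{ind}.

By \eqref{ind} and Theorem \ref{bias},
\[
0\le J^{\pi^{(k)}}-V\le C_2(k2^{-k})^{2/3},
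\]
and the right-hand side is non-increasing in $k$. The first $k$ stages use at most $C\Lambda_k\le Ck(k2^{-k})^{-1/3}$ evaluations. The smallest $k$ with $C_2(k2^{-k})^{2/3}\le\eps$ satisfies $k\le C\log(1/\eps)$ and $(k2^{-k})^{-1/3}\le C\eps^{-1/2}$, which proves the theorem.
\end{proof}

\begin{remark}
Theorem \ref{main} counts policy evaluations, each of which is a linear problem. It does not bound the number of samples needed to evaluate a policy in the supremum norm.
\end{remark}

\subsection{An infinite-horizon example with capped running cost}

We take the reinsurance example of \cite{LLY1} with particular parameters and cap its running cost. Let $d=m=1$ and
\begin{equation}\label{ex}
X_s=x+U_s-\xi_s,\qquad U:=\sqrt2B,\qquad\beta=c=1,\qquad H(x)=\min\{3e^{x/2},6\}.
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold. The problem is time-homogeneous, so we start at time $0$.

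For small $\eta\ge0$ let $x_\eta:=-2\log(1-\sqrt\eta)$ and
\[
w_\eta(x):=\begin{cases}4e^{x/2}-(1-\eta)e^x,&x\le x_\eta,\\ w_\eta(x_\eta)+x-x_\eta,&x_\eta<x\le a_\eta,\\ 6-e^{-(x-a_\eta)},&x>a_\eta,\end{cases}
\]
where $a_\eta$ is the point at which the middle piece reaches $5$. We have $a_\eta\to a_0=2$ as $\eta\to0$. For $x\le x_\eta$,
\begin{equation}\label{wp}
w_\eta'(x)-1=e^x\big[\eta-(1-e^{-x/2})^2\big].
\end{equation}
Hence $w_\eta$ is $C^1$ and piecewise $C^2$, and it is bounded together with these derivatives.

The function $H-w_\eta+w_\eta''$ vanishes outside $[x_\eta,a_\eta]$. It is non-negative inside, because $(H-w_\eta)(x_\eta)=-w_\eta''(x_\eta-)\ge0$, the function $3e^{x/2}$ has slope greater than $1$ there, and $w_\eta\le5$ there. For a control of finite cost put $s(y):=\inf\{s:\xi_s>y\}$. The It\^o--Meyer formula gives
\begin{equation}\label{ito}
J(x;\xi)-w_\eta(x)=\E\int_0^\infty e^{-s}(H-w_\eta+w_\eta'')(X_s)\,ds+\E\int_0^{\xi_\infty}e^{-s(y)}(1-w_\eta')(x+U_{s(y)}-y)\,dy .
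\end{equation}
For $\eta=0$ both integrands are non-negative. They vanish for the policy that waits until the state enters $[0,2]$, pushes it to $0$, and then reflects it at $0$. Thus $V=w_0$, with optimal waiting region $(-\infty,0)\cup(2,\infty)$.

The region iteration of \cite{LLY1} replaces a waiting region with value function $J$ by the interior of $\{q_0\ge0,\ q_1\le0\}$, where $q_0=1-J'$ and $q_1=H-J+J''$.

\begin{proposition}\label{stall}
In \eqref{ex}, the region iteration started from $W_0=(-\infty,0)$ gives $W_n=(-\infty,0)\cup(3,\infty)$ for all $n\ge1$. The value of this region exceeds $V(x)$ by $e^{-(x-2)}$ for $x\ge3$.
\end{proposition}

\begin{proof}
The value $J_0$ of $W_0$ equals $w_0$ for $x\le0$ and $3+x$ for $x>0$. On $(-\infty,0)$ we have $q_0>0$ and $q_1=0$. On $(0,\infty)$ we have $q_0=0$ and $q_1=H-3-x$, which is positive on $(0,3)$ and negative on $(3,\infty)$. This gives $W_1$.

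As $J_0(3)=6$ and $H=6$ on $[3,\infty)$, the value of $W_1$ is $\min\{J_0,6\}$. Its q-functions are unchanged on $(-\infty,3)$, and $q_0=1$, $q_1=0$ on $(3,\infty)$. Hence $W_2=W_1$, whatever values are assigned to them at the kink $x=3$.
\end{proof}

This does not contradict the policy improvement theorem of \cite{LLY1}, whose optimality claim assumes a smooth value function at the fixed point. It shows that the iteration can lose this smoothness in one step. Algorithm \ref{alg} converges on the same example.

We next show that Theorem \ref{bias} is sharp, and that changing the reference process does not improve the exponent. Let $\mathbb M$ be any probability measure on non-negative, non-decreasing c\`adl\`ag paths on $[0,1]$. Let $\mathcal I(\xi;\mathbb M)$ be the relative entropy of the distribution of $(B,\xi)$ on $[0,1]$ with respect to the product of Wiener measure and $\mathbb M$. If $\mathbb M$ is the distribution of $\xi$, this is the mutual information between $B$ and $\xi$.

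\begin{theorem}\label{sharp}
In \eqref{ex} there is an absolute constant $c_0>0$ such that:\\
(1) $V_\lambda(0)-V(0)\ge c_0(\lambda\log(1/\lambda))^{2/3}$ for all small $\lambda$.\\
(2) For every admissible singular control $\xi$ and every $\mathbb M$,
\[
J(0;\xi)-V(0)\ge c_0\big(1+\mathcal I(\xi;\mathbb M)\big)^{-2}.
\]
In particular, $\inf_{\xi,\mathbb M}\{J(0;\xi)+\lambda\mathcal I(\xi;\mathbb M)\}-V(0)$ is at least a positive constant times $\lambda^{2/3}$ for $\lambda\le1$.
\end{theorem}

\begin{proof}
(1) We have $w_\eta'\le1$ beyond $x_\eta$. By \eqref{wp}, $w_\eta'-1$ is positive only on an interval of length $O(\sqrt\eta)$, where it is $O(\eta)$. Hence $\int(w_\eta'-1)^+dx\le C\eta^{3/2}$. A randomized control moves only by jumps, so \eqref{ito} gives
\[
J(0;\xi)\ge w_\eta(0)-C\eta^{3/2}\cN=V(0)+\eta-C\eta^{3/2}\cN .
\]
Take $\theta=\frac13\log(1/\lambda)$ in \eqref{young}, so that $\lambda\Ent\ge\lambda\theta\cN-\lambda^{2/3}$. Choosing $\eta$ with $C\eta^{3/2}=\lambda\theta$ yields $V_\lambda(0)-V(0)\ge\eta-\lambda^{2/3}$, which proves (1).

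(2) Let $q_0=1-V'$ and $q_1=H-V+V''$, both of which are non-negative. We have $q_1(x)\ge x/2$ on $[0,1]$. On $(-\infty,0]$ the function $q_0=(1-e^{x/2})^2$ is decreasing, and $q_0(x)\ge x^2/8$ on $[-1,0]$. By \eqref{ito},
\[
J(0;\xi)-V(0)\ge e^{-1}\E\mathcal L,\qquad\mathcal L:=\int_0^1q_1(U_s-\xi_s)\,ds+\int_0^{\xi_1}q_0(U_{s(y)}-y)\,dy .
\]
Fix an integer $n\ge1$. Put $\delta:=1/(4n)$ and $y_j:=4j\delta$, and let $\tau_j$ be the first time that $U$ hits $y_j$.

Suppose first that $\xi$ is a deterministic path, constant after time $1$. For $0\le j<n$ put $I_j:=[\tau_j,\tau_j+\delta^2]$, and define an event $F_j$ as follows.
\begin{itemize}
\item[(i)] If $\xi_{\tau_j+\delta^2}\le y_j+\delta$, then $F_j$ means that $U-y_j$ stays below $3\delta$ on $I_j$ and above $2\delta$ on the second half of $I_j$.
\item[(ii)] Otherwise, $F_j$ means that $U-y_j$ stays below $\delta/2$ on $I_j$.
\end{itemize}
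Which case applies is known at time $\tau_j$. On $F_j$ we have $I_j\subset[\tau_j,\tau_{j+1})$, so $F_j\in\mathcal F^B_{\tau_{j+1}}$. By Brownian scaling, $\mathbb P(F_j\,|\,\mathcal F^B_{\tau_j})\ge p_0$ for an absolute constant $p_0>0$. By comparison with a binomial variable and Chernoff's bound, at least $p_0n/2$ of these events occur, except with probability at most $e^{-p_0n/8}$.

Assume that $\tau_n\le1$ and that $F_j$ occurs. In case (i), $\delta\le U-\xi\le1$ on the second half of $I_j$, which contributes at least $\delta^3/4$ to $\mathcal L$. In case (ii), each $y\in[y_j+\delta/2,y_j+\delta]$ has $s(y)\le\tau_j+\delta^2$, and hence $U_{s(y)}\le y_j+\delta/2$. These levels contribute at least $\int_0^{\delta/2}r^2dr/8=\delta^3/192$. Different indices $j$ use disjoint times and disjoint levels. So, for an absolute constant $c_1>0$, the event
\[
\mathcal S:=\{\tau_n\le1,\ \mathcal L<c_1n^{-2}\}
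\]
has probability at most $e^{-p_0n/8}$. By Fubini's theorem, the same bound holds under the product of Wiener measure and any $\mathbb M$.

Now let $\xi$ be admissible with finite cost and with $\mathcal I:=\mathcal I(\xi;\mathbb M)<\infty$. Put $p_1:=\mathbb P(\max_{[0,1]}U\ge1)=\mathbb P(\tau_n\le1)$. The data processing inequality for the indicator of $\mathcal S$ gives
\[
\mathcal I\ge\mathbb P(\mathcal S)\,p_0n/8-\log2 .
\]
Take $n:=\lceil16(\mathcal I+\log2)/(p_0p_1)\rceil$. Then $\mathbb P(\mathcal S)\le p_1/2$, and so $\E\mathcal L\ge c_1p_1/(2n^2)$. This proves the displayed bound in (2). The last assertion follows by minimizing $c_0(1+\mathcal I)^{-2}+\lambda\mathcal I$ over $\mathcal I\ge0$.
\end{proof}

\subsection{A worst-case example for every cooling schedule}

Given temperatures $\lambda_0\ge\lambda_1\ge\dots>0$, consider the iteration
\begin{equation}\label{iter}
\pi_0\equiv1,\qquad\pi_{n+1}=\Gamma_{\lambda_n}J_{\lambda_n}^{\pi_n}.
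\end{equation}
With exact evaluations, the laws retained by Algorithm \ref{alg} form such a sequence.

\begin{theorem}\label{lower}
There are absolute constants $K,c_0,\eps_0>0$ with the following property. For every $\eps\le\eps_0$ there is a problem with $d=m=2$, $|G|=\beta=1$ and $L=0$, satisfying Assumptions \ref{A1} and \ref{A2} with the constant $K$, in which every sequence \eqref{iter} obeys
\[
J^{\pi_n}(0)>V(0)+\eps\qquad\text{for all }n\le c_0\eps^{-1/2}.
\]
\end{theorem}

The temperatures may be chosen with full knowledge of the problem. In the example, a late gain needs many small jumps, so it is visible only at low temperature. At low temperature, however, the iteration gives up early at a very high rate, and knowledge of the gain travels slowly backward in time. This second mechanism is the one used by \cite{WZ} to show that intensity caps in optimal stopping must not grow too fast.

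\begin{proof}
Write $(x,y)$ for the state. Take $c=0$, $\sigma=0$, $dX=ds-d\xi^1$ and $dY=d\xi^2$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For small $\eps$ let
\[
H(t,x,y):=\begin{cases}\eps\chi(y),&t<1,\\ \min\{\operatorname{dist}(x,\mathbb Z)^2+(y^+)^2,\ 10\eps\},&1\le t<2,\\ 0,&t\ge2.\end{cases}
\]
Conditions (a) and (b) of Assumption \ref{A2} hold uniformly in $\eps$. For (c), it is optimal to keep $X$ at an integer until time $2$, which takes at most three units of fuel. If $y\ge0$, pushing $Y$ beyond $2$ is useless. If $y<0$, then $\xi^2=0$ is optimal, because passing the level $1$ before time $1$ saves at most $\eps$ and costs at least $10\eps(e^{-1}-e^{-2})>\eps$.

From now on we work in the invariant set $\{y\ge0\}$. Let $g(t):=10\eps\int_t^\infty e^{-(s-t)}1_{[1,2)}(s)ds$. On the invariant set $\{y\ge2\}$ the running cost depends on time only. By induction, $\pi_n=1$ and $J_{\lambda_n}^{\pi_n}=g$ there for all $n$. For $t\le1$ define the \emph{gain} of $\pi_n$ by
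\[
P_n(z):=\E^{\pi_n}\int_1^2e^{-(s-t)}\big(10\eps-H(Z_s)\big)ds,\qquad\bar P_n(t):=\sup_{x\in\R,\ y\ge0}P_n(t,x,y).
\]
Then $0\le P_n\le10\eps$, and $P_n=0$ for $y>1$. By the Markov property, $\bar P_n$ is non-decreasing on $[0,1]$. For $\lambda\ge0$,
\begin{equation}\label{dec}
J_\lambda^{\pi_n}(z)-g(t)=\E^{\pi_n}\int_t^1e^{-(s-t)}\eps\chi(Y_s)\,ds+\lambda\Ent^{\pi_n}(z)-P_n(z).
\end{equation}
The control that keeps the state at the origin shows that
\[
V(0)-g(0)\le\eps(1-e^{-1})-10\eps(e^{-1}-e^{-2})<-1.6\,\eps .
\]
By \eqref{dec} with $\lambda=0$, it therefore suffices to prove that $\bar P_n(0)\le\eps/20$ for $n\le c_0\eps^{-1/2}$. Put
\[
\lambda_*:=\frac{10^5\eps^{3/2}}{\log(1/\eps)},\qquad M:=\frac{\eps}{8\lambda_*},\qquad n_0:=\inf\{n:\lambda_n\le\lambda_*\}\le\infty .
\]

\noindent
\textit{Step 1: High temperatures.} We claim that $\bar P_n(1)\le\eps/20$ for $n\le n_0$. For $n\ge1$, Theorem \ref{gibbs}(1) and the monotonicity of the temperatures give $J^{\pi_n}_{\lambda_{n-1}}\le J^{\pi_0}_{\lambda_0}\le10\eps$. Hence $\Ent^{\pi_n}\le10\eps/\lambda_*$ for $n\le n_0$, the case $n=0$ being trivial. By \eqref{young} with $\theta=\frac14\log(1/\eps)$,
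\[
\cN^{\pi_n}\le4\cdot10^{-4}\eps^{-1/2}+8\eps^{-1/4}.
\]
In a subinterval of $[1,2]$ without jumps, $X$ moves at unit speed. It spends a time at most $2\sqrt{10\eps}$ within distance $\sqrt{10\eps}$ of $\mathbb Z$. Thus
\[
\bar P_n(1)\le2(10\eps)^{3/2}\big(1+\|\cN^{\pi_n}\|\big)\le0.03\,\eps+o(\eps),
\]
and the claim follows for small $\eps$.

\vskip 3pt\noindent
\textit{Step 2: Low temperatures.} Let $n\ge n_0$, and suppose that $\bar P_n(s)\le D$ for some $s\le1$. Put
\[
s':=s-\frac{3D}{\eps}-\frac{3\log M}{8M},\qquad s'':=s'-\frac{e^2\log M}{M}.
\]
We claim that $\bar P_{n+1}(s'')\le10\eps/M$, provided that $s''\ge0$.

Let $k:=\lambda_n\log M$, so that $0<k\le\eps\log M/(8M)\le3\eps/4$. By \eqref{young} with $\theta=\log M$,
\[
\lambda_n\av{\ell(p)}\ge k\av p-2\lambda_nM\ge k\av p-\eps/4 .
\]
Start from $z=(t,x,y)$ with $t\le s'$ and $y\in[0,1]$. Let $\tau$ be the first time that $Y>1$, which is a jump time when finite. In \eqref{dec}, discard the non-negative running cost and entropy incurred after $\tau\wedge s$. The Markov property at time $s$ gives $P_n(z)\le D\,\mathbb P(\tau>s)$. Hence
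\[
J_{\lambda_n}^{\pi_n}(z)-g(t)\ge\E^{\pi_n}\Big[\tfrac34\eps\big(1-e^{-(\tau\wedge s-t)}\big)+ke^{-(\tau-t)}1_{\{\tau\le s\}}-D1_{\{\tau>s\}}\Big].
\]
On $\{\tau\le s\}$ the bracket is a convex combination of $3\eps/4$ and $k$, so it is at least $k$. On $\{\tau>s\}$ it is at least $\eps(s-t)/3-D\ge k$. Thus $J_{\lambda_n}^{\pi_n}(z)-g(t)\ge\lambda_n\log M$.

A jump $re_2$ with $r\ge2$ lands in $\{y\ge2\}$, where the value is $g$. It follows that $\pi_{n+1}(z,re_2)\ge M$ for $r\ge2$. So under $\pi_{n+1}$ the state leaves $\{y\le1\}$ at rate at least $e^{-2}M$ up to time $s'$. Starting at time $s''$, it remains there until $s'$ with probability at most $1/M$. This proves the claim.

\vskip 3pt\noindent
\textit{Step 3: Conclusion.} If $n_0=\infty$, Step 1 suffices. Otherwise apply Step 2 first with $(s,D)=(1,\eps/20)$, and then repeatedly with $D=10\eps/M$. For large $M$ we obtain
\[
\bar P_{n_0+j}\Big(0.85-\frac{9j\log M}{M}\Big)\le\frac{10\eps}{M}\le\frac{\eps}{20},\qquad1\le j\le\frac{M}{11\log M}.
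\]
Together with Step 1, this gives $\bar P_n(0)\le\eps/20$ for all $n\le M/(11\log M)$. Finally, $M\le1/\eps$ implies $M/\log M\ge\eps^{-1/2}/(8\cdot10^5)$, which completes the proof.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{lower} differ by one factor $\log(1/\eps)$, and we do not know which is exact. Theorem \ref{lower} concerns the iteration \eqref{iter} in the worst case. It does not exclude faster convergence for convex or uniformly elliptic problems, or for other algorithms.
\end{remark}

\end{document}
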